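# $L^1$-Approximation and the Optimal Number of Samples near the Threshold 0.239

Claude

*Autonomous unpublished manuscript*

**Abstract** For a subspace $M$ of $L^1[0,1]$, let $\alpha^*(M)$ be the largest $\alpha$ such that zero is a best $L^1$-approximant from $M$ to every function supported on a set of measure $\alpha$. For Gaussian subspaces it equals $\widetilde\alpha=0.239\ldots$. We prove that, for $2\le n\le N$, the largest value of $\alpha^*(M)$ over all $n$-dimensional spaces of step functions with $N$ equal steps lies between $\widetilde\alpha+c/n-\sqrt{n/N}$ and $\widetilde\alpha+C/n-c\sqrt{n/N}$, where $c,C>0$ are absolute constants. Hence, for $0\le\varepsilon<\widetilde\alpha$, the best matrix with $n$ columns needs on the order of $n\min\{\varepsilon^{-2},n^2\}$ rows for $\ell_1$-minimization to correct every error pattern of proportion below $\widetilde\alpha-\varepsilon$. The limit $N\to\infty$ gives a conjecture of Benyamini, Kroó and Pinkus. The method also shows that, for $1/n\le\varepsilon\le1$, a $(1+\varepsilon)$-embedding of $\ell_2^n$ into $\ell_1^N$ requires $N\ge cn/\varepsilon^2$, which is the optimal order.

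**Keywords** $L^1$-approximation · Sparse solutions · Error correction · Neighborly polytopes · Euclidean sections

**Mathematics Subject Classification** 41A50 · 46B07 · 52B05 · 94A12

## 1 Introduction

Suppose that we are given $N$ linear measurements of a vector in $\mathbb R^n$, some of which have been arbitrarily corrupted. How many errors can a best $\ell_1$-fit always remove, if we are free to choose the measurements?

This is a question about the parameter $\alpha^*(M)$ of Benyamini, Kroó, Pinkus [2]. They computed its value $\widetilde\alpha=0.239\ldots$ for spaces of Gaussian variables. They also conjectured that no infinite-dimensional subspace over a probability space has a larger value.

The same number is the limiting threshold for decoding by linear programming (Candès, Tao [6]) with a Gaussian matrix, see Dwork, McSherry, Talwar [9] and Karmalkar, Price [13]. It occurs already in Schneider [17], as a lower bound for the neighborliness of centrally symmetric polytopes. Random subspaces with $n$ proportional to $N$ were studied by Donoho [8].

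These works concern particular subspaces. Less is known about bounds that hold for all of them. McMullen, Shephard [15] obtained the upper bound $1/3$ for $n\ge2$. Linial, Novik [14] determined the largest number of correctable errors up to a constant factor, which does not locate the threshold when $N/n$ is large. See Novik [16, Sect. 3] for a survey.

Write $\alpha^*(n,N)$ for the best possible proportion of errors. We prove that, for $2\le n\le N$,

$$\widetilde\alpha+\frac cn-\sqrt{\frac nN}\ \le\ \alpha^*(n,N)\ \le\ \widetilde\alpha+\frac Cn-c\sqrt{\frac nN}.$$

The main point is the last term. It says that the sampling error of a random matrix, of order $\sqrt{n/N}$, cannot be removed by any design as long as $N\le c_0n^3$, for a small absolute constant $c_0$. We make no randomness, incoherence or normalization assumption. We do not determine the best constants.

Section 2 contains the definitions and the main statements. In Sect. 3, we obtain the lower bound by a standard random construction. The central argument is in Sect. 4, where we show that a sum of $N$ ridge functions in $n$ variables must, under suitable conditions, deviate from its Gaussian mean by an amount of order $\sqrt{nN}$. In Sect. 5, we deduce the upper bound and the conjecture of [2]. Section 6 treats error correction, polytopes and Euclidean sections.

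## 2 The Parameters $\alpha^*(n,N)$ and $R_\alpha(M)$

Let $(\Omega,\nu)$ be a nonatomic probability space. All functions are real-valued. For $f\in L^1(\Omega,\nu)$, let $f^*$ be the decreasing rearrangement of $|f|$. For $0<\alpha\le1$, set

$$|||f|||_\alpha:=\sup_{\nu(T)\le\alpha}\int_T|f|\,d\nu=\int_0^\alpha f^*(t)\,dt .$$

This is a norm in $f$ and a concave function of $\alpha$. Moreover,

$$|||f|||_\alpha=\min_{\tau\ge0}\Big\{\alpha\tau+\int_\Omega(|f|-\tau)_+\,d\nu\Big\}. \tag{1}$$

Indeed, $f^*\le\tau+(f^*-\tau)_+$ for every $\tau$, and the minimum is attained at $\tau=f^*(\alpha)$.

Following [2], for a nonzero subspace $M$ we put

$$R_\alpha(M):=\sup_{0\ne f\in M}\frac{|||f|||_\alpha}{\|f\|_1},\qquad \alpha^*(M):=\sup\Big\{\alpha:R_\alpha(M)\le\frac12\Big\},$$

with $\sup\emptyset=0$. By [2, Corollary 5], zero is a best $L^1$-approximant from $M$ to all functions with support of measure at most $\alpha$ exactly when $R_\alpha(M)\le1/2$.

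Let $L^1_N$ be the space of step functions on $[0,1]$ with $N$ equal steps. We identify it with $\mathbb R^N$, so that $\|y\|_1=\frac1N\sum_i|y_i|$. Define

$$\alpha^*(n,N):=\sup\{\alpha^*(M):M\subseteq L^1_N,\ \dim M=n\}.$$

Throughout, $G$ is a standard normal variable. For $0<\alpha<1$, define $\beta=\beta(\alpha)$ and $\theta=\theta(\alpha)$ by

$$\mathbb P(|G|>\beta)=\alpha,\qquad \theta=\frac{|||G|||_\alpha}{\|G\|_1}=e^{-\beta^2/2}.$$

The number $\widetilde\alpha$ is determined by $\theta(\widetilde\alpha)=1/2$, that is, by $\beta=\sqrt{2\ln2}$.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $2\le n\le N$,*

$$\widetilde\alpha+\frac cn-\sqrt{\frac nN}\ \le\ \alpha^*(n,N)\ \le\ \widetilde\alpha+\frac Cn-c\sqrt{\frac nN}.$$

Thus there are absolute constants $c_0,C_0>0$ with the following property. If $N\le c_0n^3$, then $\widetilde\alpha-\alpha^*(n,N)$ is positive and of exact order $\sqrt{n/N}$. If $N\ge C_0n^3$, then $\alpha^*(n,N)-\widetilde\alpha$ is positive and of exact order $1/n$.

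The upper bound comes from an estimate that is valid at each level $\alpha$. It is of separate interest, because $1-2R_\alpha(M)$ is the strong uniqueness constant in [2, Proposition 6].

**Theorem 2** *Let $0<\alpha<1$. There are $c,C>0$, depending only on $\alpha$, such that every $n$-dimensional subspace $M$ of $L^1_N$ satisfies*

$$R_\alpha(M)\ge\theta(\alpha)+c\sqrt{\frac nN}-\frac Cn .$$

Proposition 5 below shows that the order $\sqrt{n/N}$ is best possible. We pass from Theorem 2 to Theorem 1 by concavity.

**Lemma 3** *Let $M$ be a nonzero subspace of $L^1(\Omega,\nu)$, and write $R_{\widetilde\alpha}(M)=\frac12+\delta$. If $\delta>0$, then $\alpha^*(M)\le\widetilde\alpha-\widetilde\alpha\delta$. If $\delta\le0$, then $\alpha^*(M)\le\widetilde\alpha-2\delta$.*

*Proof* Let $R_\alpha(M)\le1/2$. If $\delta>0$, then $\alpha<\widetilde\alpha$, and concavity on $[0,\widetilde\alpha]$ gives $\frac12\ge(\alpha/\widetilde\alpha)(\frac12+\delta)$. Since $\delta\le1/2$, we obtain $\alpha\le\widetilde\alpha/(1+2\delta)\le\widetilde\alpha(1-\delta)$.

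If $\delta\le0$, we may assume that $\alpha\ge\widetilde\alpha$. Concavity on $[\widetilde\alpha,1]$ gives

$$\frac12\le1-R_\alpha(M)\le\frac{1-\alpha}{1-\widetilde\alpha}\Big(\frac12+|\delta|\Big).$$

Hence $1-\alpha\ge(1-\widetilde\alpha)(1-2|\delta|)$, and $\alpha\le\widetilde\alpha+2|\delta|$. □

Formula (1) leads us to the even function

$$\psi(z):=\alpha\beta+(|z|-\beta)_+-\theta|z|. \tag{2}$$

Set $W(s):=\mathbb E\psi(sG)$ for $s>0$. Direct computation gives $W(1)=0$ and

$$W'(s)=\sqrt{2/\pi}\,\big(e^{-\beta^2/(2s^2)}-e^{-\beta^2/2}\big).$$

So $W$ is convex, $W'(1)=0$ and $W''(1)>0$. Consequently, with $c>0$ depending only on $\alpha$,

$$W(s)\ge c\min\{|s-1|,(s-1)^2\},\qquad s>0. \tag{3}$$

From now on, $|x|$ is the Euclidean norm of a vector and $\|B\|$ is the operator norm of a matrix. The letters $g,g'$ denote independent standard Gaussian vectors in $\mathbb R^n$. The values of $c,C>0$ may change from line to line.

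## 3 Lower Bounds for $\alpha^*(n,N)$

The estimates in this section use only standard tools. For Gaussian matrices, results of the same kind are found in [9, 13].

**Lemma 4** *Let $a$ be a standard Gaussian vector in $\mathbb R^n$, or, for $n\ge2$, be uniform on $\sqrt n\,S^{n-1}$. Let $\varphi$ be $L$-Lipschitz and $N\ge n$. There are vectors $a_1,\dots,a_N$ spanning $\mathbb R^n$ such that, for all $|x|=1$,*

$$\frac1N\sum_i\varphi(\langle a_i,x\rangle)\le\mathbb E\varphi(\langle a,x\rangle)+2L\sqrt{\frac nN}.$$

*Proof* We may assume that $\varphi(0)=0$. Take independent copies $a_i$ of $a$, which span $\mathbb R^n$ almost surely, and independent random signs $\epsilon_i$. Symmetrization and the contraction principle, see Boucheron, Lugosi, Massart [4, Chap. 11], give

$$\mathbb E\sup_{|x|=1}\sum_i\big(\varphi(\langle a_i,x\rangle)-\mathbb E\varphi(\langle a,x\rangle)\big)\le2L\,\mathbb E\Big|\sum_i\epsilon_ia_i\Big|\le2L\sqrt{nN}.\qquad\square$$

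**Proposition 5** (i) *For $0<\alpha<1$ and $n\le N$, some $n$-dimensional $M\subseteq L^1_N$ satisfies $R_\alpha(M)\le\theta(\alpha)+3\sqrt{n/N}$.*

(ii) *The lower bound in Theorem 1 holds.*

*Proof* In both parts, $M=\{(\langle a_i,x\rangle)_{i=1}^N:x\in\mathbb R^n\}$, with $a_i$ from Lemma 4.

(i) Put $\delta=3\sqrt{n/N}$. We may assume that $\theta+\delta\le1$. The function $\varphi(z)=\psi(z)-\delta|z|$ is 1-Lipschitz, and $\mathbb E\varphi(G)=-\delta\sqrt{2/\pi}$. Take $a$ Gaussian. For $|x|=1$ and $y_i=\langle a_i,x\rangle$, formula (1) gives

$$|||y|||_\alpha-(\theta+\delta)\|y\|_1\le\frac1N\sum_i\varphi(y_i)\le-\delta\sqrt{2/\pi}+2\sqrt{n/N}\le0.$$

(ii) Take $a$ uniform on $\sqrt n\,S^{n-1}$, and let $Z=\langle a,x\rangle$ with $|x|=1$. By the computation in [2, Example 21], half of $\mathbb E|Z|$ comes from the event $|Z|>\tau_n$, where

$$\tau_n^2=n\big(1-4^{-1/(n-1)}\big).$$

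Since $4^{1/(n-1)}\ge1+1/(n-1)$, we have $\tau_n\ge1$. Put $\alpha_n=\mathbb P(|Z|>\tau_n)$.

The function $\varphi(z)=(|z|-\tau_n)_+-|z|/2$ is $\frac12$-Lipschitz, and $\mathbb E\varphi(Z)=-\alpha_n\tau_n$. Therefore

$$|||y|||_\alpha-\tfrac12\|y\|_1\le(\alpha-\alpha_n)\tau_n+\sqrt{n/N}$$

for all $\alpha$, and so $\alpha^*(M)\ge\alpha_n-\sqrt{n/N}$.

It remains to estimate $\alpha_n$. We substitute $t=e^{-z^2/2}$ in the formula from the proof of [2, Theorem 21] and obtain

$$\alpha_n=\frac{\int_0^{1/2}(1-t^{2/(n-1)})^{-1/2}dt}{\int_0^1(1-t^{2/(n-1)})^{-1/2}dt}
=\frac{\mathbb E\big[q(G^2/(n-1))\,\chi_{\{G^2>2\ln2\}}\big]}{\mathbb E\,q(G^2/(n-1))},$$

where $q(u)=(u/(1-e^{-u}))^{1/2}$. As $q$ is strictly increasing, $\alpha_n>\widetilde\alpha$ for every $n$. As $|q(u)-1-u/4|\le Cu^2$ on $(0,\infty)$,

$$\alpha_n=\widetilde\alpha+\frac{\operatorname{Cov}(G^2,\chi_{\{G^2>2\ln2\}})}{4(n-1)}+O(n^{-2}).$$

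The covariance is positive. Hence $\alpha_n\ge\widetilde\alpha+c/n$ for all $n\ge2$. □

## 4 Sums of Ridge Functions

How can we find an element of an arbitrary subspace whose coordinates are more concentrated than Gaussian ones? We reveal part of a Gaussian vector, and then adapt the covariance of the remaining part to the Hessian of the relevant sum at the revealed point. This use of the Hessian is in the spirit of the algorithm of Subag [18] for spherical spin glasses. There the coefficients are random. Here they are arbitrary, and we must show that the Hessian nevertheless has a large trace norm.

A symmetric $n\times n$ matrix $B$ is called *admissible* if $\operatorname{tr}B=0$ and $\|B\|\le1/2$. A random vector is called *admissible* if it has the form

$$x=tg+\sqrt{1-t^2}\,(I+B(g))^{1/2}g', \tag{4}$$

where $0<t\le1/2$ and $B(g)$ is an admissible matrix depending measurably on $g$. Let $H_j$ be the monic Hermite polynomials, so that $\mathbb EH_j(G)H_l(G)=j!\,\delta_{jl}$.

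**Theorem 6** *Let $k\ge8$ be even, $K\ge1$ and $N\ge n$. For $i=1,\dots,N$, let $u_i\in\mathbb R^n$ be a unit vector, let $0\le w_i\le1$, and let $\psi_i$ be an even function with Lipschitz constant at most $Kw_i$. Assume that $\mathbb E\psi_i(G)H_k(G)=\pm w_i$, with the same sign for all $i$. Let $\eta\ge1/n$, and suppose that:*

(a) *$\sum_iw_i|Pu_i|^2\ge N/K$ for every orthogonal projection $P$ of rank at least $n/2$;*

(b) *$\sum_iw_i\langle Bu_i,u_i\rangle^2\le\eta N$ for every admissible matrix $B$;*

(c) *$\sum_i\mathbb E\psi_i(\langle u_i,x\rangle)\le\sum_i\mathbb E\psi_i(G)+\eta N$ for every admissible random vector $x$.*

*Then $\eta\ge c\sqrt{n/N}$, where $c>0$ depends only on $k$ and $K$.*

For the rest of this section we keep these assumptions, and constants depend only on $k$ and $K$. If $n<4$, the conclusion follows from $\eta\ge1/n$. We therefore assume that $n\ge4$.

The proof requires two lemmas. The first discards the directions in which the $u_i$ accumulate.

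For a subspace $E\subseteq\mathbb R^n$ with orthogonal projection $P$, write

$$v_i=Pu_i,\qquad\rho_{il}=\langle v_i,v_l\rangle,\qquad T=\sum_iw_iv_i^{\otimes k},$$

$$S=\sum_{i,l}w_iw_l\rho_{il}^k,\qquad A=\sum_{i,l}w_iw_l\rho_{il}^{k-1}v_iv_l^{\top}.$$

Then $S$ is the sum of the squares of the entries of the tensor $T$. Also, $\langle Az,z\rangle$ is the sum of the squares of the entries of $T(z,\cdot,\dots,\cdot)$. In particular, $A$ is positive semidefinite and $\operatorname{tr}A=S$.

**Lemma 7** *Put $D=136\,\eta N/n$. There is a subspace $E$ with $\dim E\ge n/2$ such that:*

(i) *$\sum_lw_l\langle v_l,z\rangle^4\le D$ for all $z\in E$ with $|z|\le1$;*

(ii) *$S\ge K^{-k}N$;*

(iii) *$\|A\|\le8K^kS^2/(nN)$.*

*Proof* Let $Q(z)=\sum_lw_l\langle u_l,z\rangle^4$. Choose an orthonormal basis $z_1,\dots,z_n$ successively, with $z_j$ maximizing $Q$ among the unit vectors orthogonal to its predecessors. The sequence $Q(z_j)$ is nonincreasing.

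Take independent random signs $\epsilon_j$, and put $B=\sum_j\epsilon_jz_jz_j^\top$ and $\bar\epsilon=\frac1n\sum_j\epsilon_j$. The matrix $(B-\bar\epsilon I)/4$ is admissible. By (b),

$$\sum_jQ(z_j)=\mathbb E\sum_lw_l\langle Bu_l,u_l\rangle^2\le32\eta N+2N\,\mathbb E\bar\epsilon^{\,2}\le34\eta N.$$

Let $r=\lfloor n/4\rfloor\ge n/8$. Then $Q(z_{r+1})\le D$. So (i) holds for $E_0=\{z_1,\dots,z_r\}^\perp$ and for all its subspaces.

Property (ii) holds for every subspace of dimension at least $n/2$. Indeed, $k$ is even, so all terms in $S$ are nonnegative. By (a) and Jensen's inequality,

$$S\ge\sum_iw_i^2|v_i|^{2k}\ge\sum_i\big(w_i|v_i|^2\big)^k\ge K^{-k}N .$$

Now start with $E=E_0$. If (iii) fails, let $z\in E$ be a unit eigenvector of $A$ with eigenvalue $\|A\|$, and replace $E$ by $E\cap z^\perp$. In an orthonormal basis containing $z$, this deletes all entries of $T$ that have $z$ as one of their indices. The new value $S'$ therefore satisfies $S'\le S-\|A\|$, and

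$$\frac1{S'}-\frac1S\ge\frac{\|A\|}{S^2}>\frac{8K^k}{nN}.$$

After $r$ such steps the dimension would still be at least $n/2$, but $1/S$ would exceed $K^k/N$. This contradicts (ii). So the process stops earlier, at a subspace satisfying (iii). □

We fix this subspace $E$. For $v\in\mathbb R^n$, let $h_j(v)=|v|^jH_j(\langle v,g\rangle/|v|)$, extended by continuity to $v=0$. We use three standard facts about these Wick powers, see Janson [12, Chaps. 3 and 4]. The first two are

$$\mathbb E\,h_j(v)h_l(v')=j!\,\delta_{jl}\langle v,v'\rangle^j,\qquad\mathbb E[h_j(v)\mid Pg]=h_j(Pv). \tag{5}$$

The third is the diagram formula. To compute the expectation of a product of Wick powers, give each factor $h_j(v)$ a set of $j$ points labelled $v$. Then sum, over all pairings of the points with no pair inside one factor, the product of the inner products of the paired labels.

Set $m=k-2$, and consider the random symmetric matrix

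$$X=\sum_iw_i\,h_m(v_i)\,v_iv_i^\top .$$

For a random symmetric matrix $Y$ we write $\|Y\|_2=(\mathbb E\operatorname{tr}Y^2)^{1/2}$.

**Lemma 8** *We have*

$$\|X\|_2^2=m!\,S,\qquad\mathbb E|\operatorname{tr}X|\le C\eta N,\qquad\mathbb E\operatorname{tr}X^4\le CS\big(\|A\|+D^2\big).$$

*Proof* The first identity follows from (5). By (5) and Lemma 7(i),

$$\mathbb E(\operatorname{tr}X)^2=m!\sum_{i,l}w_iw_l|v_i|^2|v_l|^2\rho_{il}^m\le m!\,ND\le C\eta^2N^2,$$

where we used $m\ge4$ and $1/n\le\eta$.

For the fourth moment we sum over indices $i_1,\dots,i_4$, and abbreviate $r_{ab}=\rho_{i_ai_b}$. The trace contributes the factor $r_{12}r_{23}r_{34}r_{14}$. Each pairing in the diagram formula gives an $m$-regular multigraph without loops on $\{1,2,3,4\}$. In such a multigraph, disjoint edges have equal multiplicities. Thus $\mathbb E\operatorname{tr}X^4$ is a sum of at most $C$ expressions

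$$J=\sum_{i_1,\dots,i_4}w_{i_1}w_{i_2}w_{i_3}w_{i_4}\,(r_{12}r_{34})^p(r_{23}r_{14})^q(r_{13}r_{24})^s, \tag{6}$$

with $p+q+s=k$, $p\ge1$, $q\ge1$ and $s\ge0$.

If $p=k-1$ or $q=k-1$, then $J=\operatorname{tr}A^2\le S\|A\|$.

In all other cases $p,q,s\le k-2$. Fix $i_1,\dots,i_4$, and give the edge $ab$ of the complete graph on four vertices the weight $|r_{ab}|\le1$. Let $e_1$ be an edge of largest weight, and $e_2$ an edge of largest weight among the others. These two edges form a forest with two components. Let $e_3$ be an edge of largest weight between the components. Then $e_1,e_2,e_3$ form a spanning tree.

The monomial in (6) has $2k$ factors, counted with multiplicity. At least four of them join the two components. Indeed, their number is $k$ if one component is a single vertex, and is one of $2(k-p)$, $2(k-q)$, $2(k-s)$ otherwise. We bound four of these factors by $|r_{e_3}|$.

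At least $k+2\ge8$ factors do not belong to $e_1$, so we can bound four further factors by $|r_{e_2}|$. The remaining $2k-8\ge k$ factors are each at most $|r_{e_1}|$. Hence the absolute value of the monomial is at most

$$r_{e_1}^k\,r_{e_2}^4\,r_{e_3}^4. \tag{7}$$

The tree depends on the indices, so we bound (7) by its sum over all spanning trees with ordered edges. For a fixed tree, the two vertices outside $e_1$ can be removed one after the other as leaves. By Lemma 7(i), the weighted sum over each of the corresponding indices is at most $D$. The sum over the last two indices is $S$. Therefore $|J|\le CSD^2$. □

*Proof of Theorem 6* We first express (c) in terms of a Hessian. Let $\Psi_i(z,v)=\mathbb E\psi_i(z+\sqrt v\,G)$ for real $z$ and $v>0$. Then $\partial_v\Psi_i=\frac12\partial_z^2\Psi_i$. Since $\psi_i$ is $Kw_i$-Lipschitz, we have $|\partial_v^2\Psi_i|\le Cw_i$ for $v\ge3/8$. Put

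$$Y_t=\sum_i(\partial_z^2\Psi_i)\big(t\langle u_i,g\rangle,1-t^2\big)\,u_iu_i^\top .$$

Let $x$ be as in (4), and put $b_i=\langle B(g)u_i,u_i\rangle$. Given $g$, the variable $\langle u_i,x\rangle$ is normal with mean $t\langle u_i,g\rangle$ and variance $(1-t^2)(1+b_i)\ge3/8$. Taylor's formula in the variance gives

$$\sum_i\mathbb E\psi_i(\langle u_i,x\rangle)\ge\sum_i\mathbb E\psi_i(G)+\frac{1-t^2}2\,\mathbb E\operatorname{tr}\big(B(g)Y_t\big)-C\,\mathbb E\sum_iw_ib_i^2 .$$

We apply (b) and (c), for both $B$ and $-B$, and obtain

$$\big|\mathbb E\operatorname{tr}\big(B(g)Y_t\big)\big|\le C\eta N,\qquad0<t\le\tfrac12 . \tag{8}$$

Next we isolate $X$. From now on, $B$ depends only on $Pg$ and satisfies $B=PBP$. We may then replace $Y_t$ in (8) by $\widetilde Y_t=\mathbb E[PY_tP\mid Pg]$.

Let $c_{i,j}=\mathbb E\psi_i(G)H_j(G)$. These coefficients vanish for odd $j$, and $|c_{i,j}|\le Kw_i\sqrt{j!}$ for $j\ge1$. Mehler's formula reads

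$$\Psi_i(tz,1-t^2)=\sum_j\frac{c_{i,j}}{j!}\,t^jH_j(z).$$

Differentiating twice in $z$ and using (5), we get

$$\widetilde Y_t=\sum_{j\ \mathrm{even}}t^jX_j,\qquad X_j=\frac1{j!}\sum_ic_{i,j+2}\,h_j(v_i)\,v_iv_i^\top .$$

Here $X_m=\pm X/m!$. For even $j\ge m$,

$$\|X_j\|_2^2=\frac1{j!}\sum_{i,l}c_{i,j+2}\,c_{l,j+2}\,\rho_{il}^{j+2}\le K^2(j+2)^2S . \tag{9}$$

Choose $\lambda_1,\dots,\lambda_{k/2}$ so that $\sum_r\lambda_rr^j$ is $0$ for $j=0,2,\dots,m-2$ and is $1$ for $j=m$. This is a Vandermonde system. For $0<t\le1/k$ and the appropriate sign,

$$\pm\,m!\,t^{-m}\sum_{r=1}^{k/2}\lambda_r\widetilde Y_{rt}=X+Z,$$

where $Z$ contains only the terms with $j\ge m+2$. By (9), $\|Z\|_2\le Ct^2\sqrt S$. We fix $t$, depending only on $k$ and $K$, so that $\|Z\|_2\le\|X\|_2/4$. Then (8) gives

$$\big|\mathbb E\operatorname{tr}\big(B(X+Z)\big)\big|\le C\eta N. \tag{10}$$

Finally, we choose $B$ by truncating $X$, as in the fourth moment method (see Berger [3]). Put

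$$\Lambda=\frac{(\mathbb E\operatorname{tr}X^4)^{1/2}}{\|X\|_2}.$$

Let $\widehat X$ be obtained from $X$ by replacing each eigenvalue with the nearest point of $[-\Lambda,\Lambda]$. Then $\|\widehat X\|_2\le\|X\|_2$. Since $(|z|-\Lambda)_+\le z^2/(4\Lambda)$, we also have $\|X-\widehat X\|_2\le\|X\|_2/4$.

Define

$$B=\frac1{4\Lambda}\Big(\widehat X-\frac{\operatorname{tr}\widehat X}{\dim E}\,P\Big).$$

This matrix is admissible, depends only on $Pg$, and satisfies $B=PBP$ and $\|4\Lambda B\|_2\le\|X\|_2$. Therefore

$$\begin{aligned}4\Lambda\,\mathbb E\operatorname{tr}\big(B(X+Z)\big)&\ge\mathbb E\operatorname{tr}(\widehat XX)-\Lambda\,\mathbb E|\operatorname{tr}X|-\|X\|_2\|Z\|_2\\&\ge\tfrac12\|X\|_2^2-\Lambda\,\mathbb E|\operatorname{tr}X|.\end{aligned}$$

By (10) and Lemma 8, it follows that $S\le C\Lambda\eta N$. By Lemma 8 and Lemma 7(iii),

$$\Lambda^2\le C\Big(\frac{S^2}{nN}+\frac{\eta^2N^2}{n^2}\Big).$$

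We combine these two inequalities, divide by $S^2$, and use $S\ge K^{-k}N$. The result is

$$1\le C\Big(\frac{\eta^2N}n+\Big(\frac{\eta^2N}n\Big)^2\Big).$$

Hence $\eta^2N/n\ge c$. □

## 5 Upper Bounds for $\alpha^*(n,N)$

We now prove Theorem 2. In this section $\alpha$ is fixed, $\psi$ is given by (2), and constants depend only on $\alpha$.

By (1), the average of the $\psi(y_i)$ is an upper bound for $|||y|||_\alpha-\theta\|y\|_1$. We need an inequality in the opposite direction. It is provided by the next two lemmas.

**Lemma 9** *Let $(Z_1,\dots,Z_N)$ be a Gaussian vector, not necessarily centered, with positive variances and with a correlation matrix of norm at most $3N/n$. For measurable $p_i:\mathbb R\to[0,1]$, the variable $V=\frac1N\sum_i\big(p_i(Z_i)-\mathbb Ep_i(Z_i)\big)$ satisfies $\mathbb EV^4\le C/n^2$.*

*Proof* We use the following form of the Brascamp–Lieb inequality, see Chen, Dafnis, Paouris [7, Theorem 1]. If the correlation matrix has norm at most $p$, then for all nonnegative measurable $f_i$,

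$$\mathbb E\prod_if_i(Z_i)\le\prod_i\big(\mathbb Ef_i(Z_i)^p\big)^{1/p}.$$

Take $p=3N/n$ and apply Hoeffding's lemma to each factor. This gives $\mathbb Ee^{sV}\le e^{3s^2/(8n)}$ for all real $s$, and the moment bound follows. □

For $y\in\mathbb R^N$, let $F_y(\tau)=\frac1N\#\{i:|y_i|>\tau\}$.

**Lemma 10** *Let $\kappa>0$, and let $F$ be a nonincreasing function with $F(\beta)=\alpha$ and $|F(\tau)-\alpha|\ge\kappa|\tau-\beta|$ on $[0,\beta+1]$. Let $y$ be a random vector in $\mathbb R^N$ with $\mathbb E\|y\|_1^2\le L^2$ and $\mathbb E|F_y(\tau)-F(\tau)|^4\le\zeta^4$ for all $\tau\ge0$. Then*

$$\mathbb E|||y|||_\alpha-\theta\,\mathbb E\|y\|_1\ge\frac1N\sum_i\mathbb E\psi(y_i)-\Big(\frac3\kappa+\frac L{\kappa^2}\Big)\zeta^2 .$$

*Proof* The function of $\tau$ minimized in (1) is convex, with right derivative $\alpha-F_y(\tau)$. Its value at $\beta$ therefore exceeds its minimum by

$$\int_0^\beta(\alpha-F_y(\tau))_+\,d\tau+\int_\beta^\infty(F_y(\tau)-\alpha)_+\,d\tau .$$

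We must bound the expectation of this quantity.

On $[0,\beta+1]$, the integrand is at most $\big(|F_y(\tau)-F(\tau)|-\kappa|\tau-\beta|\big)_+$. Its expectation is at most $\min\{\zeta,\ \zeta^4(\kappa|\tau-\beta|)^{-3}\}$, whose integral is at most $3\zeta^2/\kappa$.

The integral over $[\beta+1,\infty)$ is at most $\|y\|_1$. It vanishes unless $F_y(\beta+1)>\alpha$, an event of probability at most $\zeta^4/\kappa^4$. By the Cauchy–Schwarz inequality, its expectation is at most $L\zeta^2/\kappa^2$. □

Let $M\subseteq L^1_N$ have dimension $n$, and write

$$R=R_\alpha(M),\qquad\eta=\max\{R-\theta,0\}+\frac1n .$$

The next lemma says that, when $\eta$ is small, a well-spread Gaussian vector in $M$ must have nearly equal variances.

**Lemma 11** *Assume that $R\le(1+\theta)/2$. Let $y$ be a centered Gaussian vector with values in $M$, with standard deviations $s_i>0$ and with a correlation matrix of norm at most $3N/n$. Put $F(\tau)=\mathbb EF_y(\tau)$, and suppose that $y$ is scaled so that $F(\beta)=\alpha$. Then:*

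(i) *$c\le\frac1N\sum_is_i\le C$, and $|F(\tau)-\alpha|\ge c|\tau-\beta|$ on $[0,\beta+1]$;*

(ii) *$R\ge\theta-C/n$, and $\frac1N\sum_iW(s_i)\le C\eta$.*

*Proof* (i) Regard $s=(s_i)$ as an element of $L^1_N$, and let $\bar s=\|s\|_1$. By convexity,

$$\sqrt{2/\pi}\;|||s|||_\alpha\le\mathbb E|||y|||_\alpha\le R\,\mathbb E\|y\|_1=\sqrt{2/\pi}\,R\bar s .$$

With $a=(1-\theta)/4$, this gives $\int_\alpha^1s^*\ge2a\bar s$. On $[\alpha,1]$ we have $s^*\le\bar s/\alpha$. It follows that $s^*\ge a\bar s$ on $[0,\alpha+a\alpha)$.

Consequently,

$$\alpha=F(\beta)\ge\alpha(1+a)\,\mathbb P(a\bar s|G|>\beta),$$

which forces $\bar s\le C$. Markov's inequality gives $\alpha\le\bar s/\beta$, so $\bar s\ge c$. A proportion at least $a\alpha$ of the $s_i$ lie in $[a\bar s,\bar s/\alpha]$. Hence $-F'\ge c$ on $[0,\beta+1]$.

(ii) By (i) and Lemma 9, Lemma 10 applies with $\kappa=c$, $L=C$ and $\zeta^2=C/n$. Thus

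$$(R-\theta)\sqrt{2/\pi}\,\bar s\ge\mathbb E|||y|||_\alpha-\theta\,\mathbb E\|y\|_1\ge\frac1N\sum_iW(s_i)-\frac Cn .$$

Since $W\ge0$, both assertions follow. □

*Proof of Theorem 2* We may assume that $\eta$ is smaller than a constant $\eta_0(\alpha)\le(1-\theta)/2$ of our choice. Otherwise $R-\theta\ge\eta_0/2$ or $n\le2/\eta_0$, and in either case the theorem holds with suitable constants.

Write $M=\{(\langle a_i,x\rangle)_{i=1}^N:x\in\mathbb R^n\}$. Since $R_\alpha(M)$ depends continuously on the $a_i$, we may assume that any $n$ of them are linearly independent. For such vectors, a theorem of Forster [10, Theorem 4.1], see also Barthe [1], provides an invertible linear change of variables after which

$$a_i=\sigma_iu_i,\qquad\sigma_i>0,\qquad|u_i|=1,\qquad\sum_iu_iu_i^\top=\frac Nn\,I . \tag{11}$$

The Gram matrix of the $u_i$ then has norm $N/n$. So, for each admissible $B$, the variables $\langle u_i,(I+B)^{1/2}g\rangle$ have a correlation matrix of norm at most $3N/n$.

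Put $F(\tau)=\frac1N\sum_i\mathbb P(\sigma_i|G|>\tau)$. We multiply all $\sigma_i$ by a common factor so that $F(\beta)=\alpha$. Lemma 11, applied to $y_i=\sigma_i\langle u_i,g\rangle$, gives

$$R\ge\theta-\frac Cn,\qquad\sum_iW(\sigma_i)\le C\eta N. \tag{12}$$

We shall now verify the conditions of Theorem 6.

*Fixed covariances.* Let $B$ be admissible and $b_i=\langle Bu_i,u_i\rangle$. Lemma 11, with $(I+B)^{1/2}g$ in place of $g$, shows that for some $\lambda>0$,

$$\sum_iW\big(\lambda\sigma_i\sqrt{1+b_i}\big)\le C\eta N. \tag{13}$$

Let $\ell(s)=\min\{|\ln s|,1\}$. Then $\ell(s/s')\le\ell(s)+\ell(s')$, and $\ell(s)^2\le CW(s)$ by (3). So (12) and (13) give $\sum_i\ell(\lambda\sqrt{1+b_i})^2\le C\eta N$. Since $|b_i|\le1/2$,

$$\tfrac13|b_i-b_l|\le\ell\Big(\frac{\sqrt{1+b_i}}{\sqrt{1+b_l}}\Big)\le\ell\big(\lambda\sqrt{1+b_i}\big)+\ell\big(\lambda\sqrt{1+b_l}\big).$$

By (11), $\sum_ib_i=(N/n)\operatorname{tr}B=0$. Hence, for every admissible $B$,

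$$\sum_ib_i^2=\frac1{2N}\sum_{i,l}(b_i-b_l)^2\le C\eta N. \tag{14}$$

*Adapted covariances.* Let $x$ be as in (4). Put $y_i=\sigma_i\langle u_i,x\rangle$ and $b_i=\langle B(g)u_i,u_i\rangle$. By Minkowski's inequality and Lemma 11(i), $\mathbb E\|y\|_1^2\le C$.

Fix $\tau\ge0$, and define

$$p_i(z)=\mathbb P\big(\sigma_i|tz+\sqrt{1-t^2}\,G|>\tau\big),\qquad U=\frac1N\sum_ip_i(\langle u_i,g\rangle).$$

Then $\mathbb EU=F(\tau)$, and

$$F_y(\tau)-F(\tau)=\big(F_y(\tau)-\mathbb E[F_y(\tau)\mid g]\big)+\big(\mathbb E[F_y(\tau)\mid g]-U\big)+(U-\mathbb EU).$$

The first and third terms have fourth moments at most $C/n^2$. This is Lemma 9, applied conditionally on $g$ for the first term.

Two normal laws with the same mean and with variance ratio $1+b$, $|b|\le1/2$, are at total variation distance at most $C|b|$. By (14), the second term is therefore always at most $\frac CN\sum_i|b_i|\le C\sqrt\eta$ in absolute value.

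Thus Lemma 10 applies with $\zeta^2=C\eta$. Since $y\in M$ and $W\ge0$, we get

$$\sum_i\mathbb E\psi(y_i)\le N(R-\theta)\,\mathbb E\|y\|_1+C\eta N\le\sum_i\mathbb E\psi(\sigma_iG)+C\eta N. \tag{15}$$

*Choice of the weights.* The function $\psi$ is even and is not a polynomial. So there is an even $k\ge8$, depending only on $\alpha$, for which $\gamma:=\mathbb E\psi(G)H_k(G)\ne0$. Choose $\delta_0\in(0,1)$ so that

$$\frac12\le\frac1\gamma\,\mathbb E\psi(\sigma G)H_k(G)\le2\qquad\text{whenever }|\sigma-1|\le\delta_0 .$$

Call $i$ *good* if $|\sigma_i-1|\le\delta_0$. By (3) and (12),

$$\sum_{i\ \text{not good}}(1+\sigma_i)\le C\eta N. \tag{16}$$

For good $i$, put $\psi_i(z)=\psi(\sigma_iz)/(2|\gamma|)$ and $w_i=|\mathbb E\psi_i(G)H_k(G)|\in[\frac14,1]$. For all other $i$, put $\psi_i=0$ and $w_i=0$. The Lipschitz and sign conditions of Theorem 6 hold, with $K\ge16$ depending only on $\alpha$.

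If $\eta_0$ is small enough, (16) shows that at most $N/4$ indices are not good. By (11), $\sum_i|Pu_i|^2\ge N/2$ for every projection of rank at least $n/2$. So $\sum_iw_i|Pu_i|^2\ge N/16$, which is (a).

Condition (b), with $C\eta$ in place of $\eta$, follows from (14). Condition (c), again with $C\eta$, follows from (15) and (16), because

$$|\mathbb E\psi(y_i)-\mathbb E\psi(\sigma_iG)|\le C\sigma_i$$

for each discarded index.

Theorem 6 now gives $\eta\ge c\sqrt{n/N}$. Together with the first inequality in (12), this yields

$$R-\theta\ge\max\{R-\theta,0\}-\frac Cn\ge c\sqrt{\frac nN}-\frac{C+1}n .\qquad\square$$

*Proof of Theorem 1* The lower bound is Proposition 5(ii). The upper bound follows from Theorem 2 with $\alpha=\widetilde\alpha$ and Lemma 3. □

Letting $N\to\infty$, we obtain the conjecture stated in [2, Sect. 5].

**Corollary 12** *Let $\nu$ be a finite nonatomic measure on $\Omega$. Every $n$-dimensional subspace $M$ of $L^1(\Omega,\nu)$ satisfies $\alpha^*(M)\le(\widetilde\alpha+C/n)\,\nu(\Omega)$, with $C$ absolute. Every infinite-dimensional subspace satisfies $\alpha^*(M)\le\widetilde\alpha\,\nu(\Omega)$.*

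*Proof* By scaling, assume that $\nu(\Omega)=1$. Let $a=(f_1,\dots,f_n)$, where the $f_j$ form a basis of $M$. Evaluate $a$ at $N$ independent points with law $\nu$. The resulting vectors define a subspace $M_N\subseteq L^1_N$.

Since $a$ is integrable, its empirical laws converge almost surely to its law in the Kantorovich distance. Hence the averages of $(|\langle a,x\rangle|-\tau)_+$ converge uniformly in $|x|=1$ and $\tau\ge0$. The case $\tau=0$ shows that $\dim M_N=n$ for large $N$, and (1) then shows that $R_{\widetilde\alpha}(M_N)\to R_{\widetilde\alpha}(M)$.

By Theorem 2, $R_{\widetilde\alpha}(M)\ge\frac12-C/n$, and Lemma 3 gives the first assertion. The second follows because $\alpha^*$ does not increase when the subspace is enlarged. □

## 6 Examples

*Example 1 (Error Correction and Sparse Solutions)* Let $\Phi$ be a real $N\times n$ matrix of rank $n\ge2$, with range $M$, and let $1\le s\le N$ be an integer. We say that $\Phi$ *corrects $s$ errors* if $x$ is the unique minimizer of

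$$z\mapsto\|\Phi x+e-\Phi z\|_1$$

for every $x$ and every $e$ with at most $s$ nonzero coordinates.

This holds exactly when $|||y|||_{s/N}<\frac12\|y\|_1$ for all nonzero $y\in M$. Sufficiency is [2, Corollary 5]. For necessity, take $e$ to be the restriction of $y$ to its $s$ largest coordinates in absolute value. By compactness, the condition is equivalent to $s<N\alpha^*(M)$. The same condition governs the recovery, by $\ell_1$-minimization, of all $s$-sparse solutions of a linear system with kernel $M$.

Theorem 1 therefore determines the required number of rows up to an absolute factor. For $0\le\varepsilon<\widetilde\alpha$, a matrix that corrects $s$ errors for every $s<(\widetilde\alpha-\varepsilon)N$ exists whenever

$$N\ge Cn\min\{\varepsilon^{-2},n^2\},$$

and no such matrix exists when $N<cn\min\{\varepsilon^{-2},n^2\}$. (Rounding $s$ to an integer changes the proportion by at most $1/N\le1/n$.) In particular, the proportion $\widetilde\alpha$ itself is first reached when $N$ is of order $n^3$.

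*Example 2 (Neighborly Polytopes)* A centrally symmetric polytope is *$s$-neighborly* if any $s$ of its vertices, no two of them antipodal, are the vertices of a face. For $d,n\ge2$ and $N=d+n$, let $k(d,n)$ be the largest $s$ for which there is an $s$-neighborly centrally symmetric $d$-polytope with $2N$ vertices.

The polytope with vertices $\pm p_1,\dots,\pm p_N$ is $s$-neighborly exactly when the space $M$ of linear dependences among the $p_i$ satisfies the condition of Example 1, see [14, 15]. Thus $k(d,n)=\lceil N\alpha^*(n,N)\rceil-1$. For $N\le c_0n^3$, Theorem 1 gives

$$\widetilde\alpha N-\sqrt{nN}-1\le k(d,n)\le\widetilde\alpha N-c\sqrt{nN}.$$

When, in addition, $n/N\to0$, this identifies the leading term of $k(d,n)$ and the order of the second term.

*Example 3 (Euclidean Sections)* Gordon [11] proved that $\ell_2^n$ embeds into $\ell_1^N$ with distortion $1+\varepsilon$, $0<\varepsilon\le1$, as soon as $N\ge Cn/\varepsilon^2$. Bourgain, Lindenstrauss, Milman [5] proved the lower bound $N\ge c(n)\varepsilon^{-2(n-1)/(n+2)}$, in which the constant depends on the dimension. Theorem 6 gives a lower bound that matches Gordon's in both parameters throughout the range $1/n\le\varepsilon\le1$.

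**Theorem 13** *Let $0<\varepsilon\le1$. Suppose that $a_1,\dots,a_N\in\mathbb R^n$ and $\kappa>0$ satisfy*

$$\kappa|x|\le\sum_i|\langle a_i,x\rangle|\le(1+\varepsilon)\kappa|x|\qquad\text{for all }x\in\mathbb R^n.$$

*Then $N\ge cn\min\{\varepsilon^{-2},n^2\}$, with $c>0$ absolute.*

*Proof* Clearly $N\ge n$, so we may assume that $\eta=\varepsilon+1/n$ is small. Rescale so that $\sum_i|a_i|=N$, and split each nonzero $a_i$ into $\lceil|a_i|\rceil$ equal parts. After adding terms of weight zero, the sum in the theorem becomes

$$f(x)=\sum_{i=1}^{2N}w_i|\langle u_i,x\rangle|,\qquad|u_i|=1,\quad0\le w_i\le1,\quad\sum_iw_i=N.$$

Let $\mu=\sqrt{2/\pi}$, and let $Q$ be positive semidefinite with $\|Q\|\le2$ and $\operatorname{tr}Q\ge2$. The Gaussian Poincaré inequality gives $\operatorname{Var}|Q^{1/2}g|\le2$. Taking the expectation of $f(Q^{1/2}g)$, we obtain

$$\kappa\sqrt{\operatorname{tr}Q-2}\le\mu\sum_iw_i\langle Qu_i,u_i\rangle^{1/2}\le(1+\varepsilon)\kappa\sqrt{\operatorname{tr}Q}. \tag{17}$$

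The choice $Q=I$ shows that $\kappa\sqrt n=\mu N(1+O(\eta))$.

If $Q=P$ is a projection of rank at least $n/2$, then (17) gives $\sum_iw_i|Pu_i|\ge N/2$. Hence $\sum_iw_i|Pu_i|^2\ge N/4$.

If $B$ is admissible, take $Q=I\pm B$ and add the two lower bounds in (17). Since $\sqrt{1+b}+\sqrt{1-b}\le2-b^2/4$, we get $\sum_iw_i\langle Bu_i,u_i\rangle^2\le C\eta N$.

If $x$ is an admissible random vector, then $\mathbb E|x|^2=n$. Hence

$$\mathbb Ef(x)\le(1+\varepsilon)\kappa\sqrt n\le\mathbb Ef(g)+C\eta N.$$

Finally, $\mathbb E|G|H_8(G)=-15\mu$. So Theorem 6 applies to the $2N$ functions $\psi_i(z)=w_i|z|/(15\mu)$, with $k=K=8$ and with $C\eta$ in place of $\eta$. It yields $\varepsilon+1/n\ge c\sqrt{n/N}$. □

*Remark* The constants remain open. Does

$$\big(\widetilde\alpha-\alpha^*(n,N)\big)\sqrt{N/n}$$

converge when $N/n\to\infty$ and $N/n^3\to0$? If it does, is the limit attained by Gaussian matrices? Our results show only that they are optimal up to a constant factor in this range.
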